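# The Convergence Radius and Restart Complexity of Iterative Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Least Trimmed Squares (ILTS) repeatedly refits a linear model to the samples it currently fits best. Shen and Sanghavi showed that it converges locally for mixed linear regression with corruptions, and that $(m/Q)^{O(m)}$ restarts find all of $m$ balanced, $Q$-separated components. We determine how far these guarantees can be improved for Gaussian features. Consider a component of weight $p$ at distance $\Delta$ from the others, with $n$ samples in dimension $d$, of which $\gamma pn$ are corrupted. Up to a factor $O(\sqrt{\log(1/p)})$, the worst-case convergence radius is
$$p\Delta\,\Big(p+\sqrt{d/(pn)}+\gamma\sqrt{\log(1/p)}\Big)^{-1/2},$$
provided $n\gtrsim d\log^2(1/p)/p$ and $\gamma\lesssim1/\sqrt{\log(1/p)}$. The last condition is necessary for a positive radius. We then show that $(m/Q)^{\Omega(m)}$ restarts are needed, even with clean data, arbitrarily many samples and exact knowledge of the span of the components. For constant $Q$, the right number is $m^{m/2}e^{\pm O(m)}$.

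## 1 Introduction

In **mixed linear regression** (MLR), every response is a linear measurement of one of $m$ unknown vectors, and we are not told which. An adversary may also overwrite some responses. One way to recover a single vector is to treat all other samples as outliers and minimize the sum of the $k$ smallest squared residuals [2]. **Iterative least trimmed squares** (ILTS) attempts this by alternation:
$$S_t\in\arg\min_{|S|=k}\sum_{i\in S}(y_i-\langle x_i,\theta_t\rangle)^2,\qquad \theta_{t+1}=\arg\min_\theta\sum_{i\in S_t}(y_i-\langle x_i,\theta\rangle)^2 .$$

Shen and Sanghavi [1] proved that ILTS converges from a neighborhood of each component, using $\tilde O(md)$ samples in the balanced case. They obtained a global algorithm by restarting it from a net in the span of the components. The radius of their neighborhood and the corruption level they allow both shrink polynomially in $m$, and their net has exponential size. We ask how much of this is due to the analysis and how much to the algorithm.

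**Main contributions and outline:**

- **Theorem 3** in **Section 4** gives a larger convergence radius. In a clean balanced mixture, it grows from order $\Delta/m$ at $\tilde O(md)$ samples to order $\Delta/\sqrt m$ at $\tilde O(m^3d)$ samples. It stays positive when the number of corruptions is $c/\sqrt{\log m}$ times the size of a component.
- **Theorem 4** gives matching obstructions from three sources: the other components, sampling noise and corruptions. All three occur for orthonormal components with equal weights.
- **Theorem 6** in **Section 5** shows that, for the same instance, every successful starting point lies in one of $2m$ thin cones of bounded length. **Corollary 7** deduces that the $(m/Q)^{O(m)}$ restart bound of [1] is optimal up to the constant in the exponent.

## 2 Related Work

**Iterative trimming.** The iteration and its descent property are the concentration steps of Rousseeuw and Van Driessen [3]. Recovery guarantees are given in [4] for robust regression and in [1, 5] for mixtures. The closest work is [1, Theorems 7 and 11]. It leaves the polynomial dependence on $m$ unspecified; the constants displayed in its proofs lead to a radius of order $\Delta/m^3$ and to $\gamma$ of order $1/m^2$. Suggala et al. [6, Proposition 3] give a one-dimensional example on which the iteration fails under heavy corruption. We know of no earlier lower bound that scales with the number of components.

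| | [1] | Achievable | Limit |
|---|---|---|---|
| radius, $n\asymp md\log^2m$ | $\Delta/\mathrm{poly}(m)$ | $c\Delta/m$ | $C\Delta\sqrt{\log m}/m$ |
| radius, $n\ge m^3d\log^2m$ | $\Delta/\mathrm{poly}(m)$ | $c\Delta/\sqrt m$ | $C\Delta/\sqrt m$ |
| corruption level $\gamma$ | $1/\mathrm{poly}(m)$ | $c/\sqrt{\log m}$ | $C/\sqrt{\log m}$ |
| starts, constant $Q$ | $m^{O(m)}$ | $(C\sqrt m)^m$ | $(c\sqrt m)^{m-2}$ |
| starts, $Q\le\sqrt2$ | $(m/Q)^{O(m)}$ | $(C\sqrt m/Q)^m$ | $(cm/Q)^{(m-2)/6}$ |

*Table 1: ILTS on balanced mixtures. The last two columns are proved here. All rows but the third have $\gamma=0$, and our entries in the last two rows take $n\ge m^{16}d$.*

**Mixed linear regression.** Other algorithms avoid exponential time: see Diakonikolas and Kane [7], and the polynomial-time algorithm of Cao, Qi and Wang [8] for uncorrupted data. Our lower bounds are therefore about ILTS and not about the learning problem. The authors of [8] exploit the fact that one least squares fit can jump from far away to a cluster of components. In Theorem 6, such a jump lands in a trap.

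**Spurious minima.** Jin et al. [9] proved that randomly initialized EM can succeed with only exponentially small probability on Gaussian mixtures. Panigrahy et al. [10] interpret a learning objective electrostatically, as we do below. Compton and Schramm [11] weigh the mean of a truncated residual statistic against its fluctuations, for a different algorithm. Empirical minima of other nonconvex losses are studied in [12, 13]. Our proof of Theorem 4(b) adapts the planting method of Achlioptas and Coja-Oghlan [14], and Frieze's idea of boosting a second moment bound by concentration [15].

## 3 Problem Setup and Preliminaries

We use the Gaussian model of [1]. The features $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. The indices are split in advance into $m$ groups of sizes $p_1n,\dots,p_mn$. In group $l$ the clean response is $y_i=\langle x_i,\theta_l^\star\rangle$, and the components $\theta^\star_l$ are distinct.

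**Sizes of sets.** The target is component 1. Write $p=p_1$ and $\Delta=\min_{l\ne1}\|\theta_l^\star-\theta_1^\star\|$. After seeing the data, an adversary replaces at most $\gamma pn$ responses. ILTS retains $k=\tau n$ samples and breaks ties arbitrarily. As in [1], $\tau$ is a constant fraction of the target weight: throughout, $0.1p\le\tau\le0.9p$.

The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Preliminaries

**Definition 1 (slabs and trimmed loss).** Let $e_i(\theta)=\langle x_i,\theta\rangle-y_i$. The *slab* $(\theta,s)$ is $\{(x,y):|\langle x,\theta\rangle-y|\le s\}$, and $N(\theta,s)$ is the number of samples in it. We write $q(\theta)$ for the $k$-th smallest $|e_i(\theta)|$, and $L(\theta)$ for the sum of the $k$ smallest $e_i(\theta)^2$.

**Definition 2 (orthonormal instance).** Here $d\ge m$, every weight is $p=1/m$, and $\theta_l^\star=v_l$ for orthonormal vectors $v_1,\dots,v_m$.

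For $Z\sim\mathcal N(0,1)$, let $P(a)=\Pr(|Z|\le a)$ and $V(a)=\mathbb E[Z^2\mathbf 1_{|Z|\le a}]$. The function $P$ is concave and $P(2)>0.95$. We also have $V(a)\le P(a)\le0.8a$ and $V(a)\le a^3$. For $a\le2$, $P(a)\ge0.47a$ and $V(a)\ge ca^3$.

For $\theta$ not a component, put $z_l=\theta-\theta_l^\star$, $r_l=\|z_l\|$ and $u_l=z_l/r_l$. On clean data,
$$\mu(\theta,s):=\frac{\mathbb EN(\theta,s)}n=\sum_lp_lP(s/r_l),\qquad g(\theta,s):=\frac1n\,\mathbb E\sum_{|e_i|\le s}e_ix_i=\sum_lp_lV(s/r_l)z_l .$$
We will often use that
$$\mu(\theta,s)\le0.95p\ \text{ and }\ p_l\ge p\quad\Longrightarrow\quad s\le2r_l.\tag{1}$$

## 4 ILTS and Its Convergence Radius

We begin with some intuition. At threshold $q$, component $l$ attracts the iterate like a point charge, with force of order $p_lq^3/r_l^2$. Take $\Delta=1$ and $r=r_1\ge p$, so that $q\asymp p$ in the worst case. The target then pulls with force $p^4/r^2$. The other components pull with force up to $p^3$. Sampling noise contributes $p^2\sqrt{d/(pn)}$, and corruptions at high-leverage features contribute $\gamma p^2\sqrt{\log(1/p)}$. The next two theorems make this comparison rigorous. Proofs are in the appendices.

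Define
$$\varepsilon=p+\log(1/p)\sqrt{\frac d{pn}}+\gamma\sqrt{\log(1/p)} .$$

**Theorem 3 (convergence).** *Suppose $\varepsilon\le c$. With probability at least $1-C(d/n)^d$, the following holds for every corruption and every $\theta_0$ with $\|\theta_0-\theta_1^\star\|\le cp\Delta/\sqrt\varepsilon$. ILTS reaches $\theta_1^\star$ after finitely many steps, and*
$$\|\theta_t-\theta_1^\star\|\le\frac C{\sqrt\varepsilon}\Big(1-\frac{c\,\varepsilon^2}{\log(1/p)}\Big)^t\|\theta_0-\theta_1^\star\|.$$

The hypothesis requires $p$ to be below an absolute constant. Constant weights are covered by [1].

**Theorem 4 (three obstructions).** *Consider the orthonormal instance with $m\ge C$. Each statement holds with probability at least $1-Ce^{-d}$.*

*(a) If $\gamma=0$ and $n\ge m^3d$, then ILTS started at $(1-20\sqrt p)v_1$ never comes within $\sqrt p$ of $v_1$.*

*(b) Let $\gamma=0$, $Cmd\le n\le m^3d$ and $r=p(pn/d)^{1/4}$. There is a start $\theta_0$ such that, for all $t\ge0$,*
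$$r/2\le\|\theta_t-v_1\|\le3r/2\quad\text{and}\quad\|\theta_t-\theta_0\|\le Cp.$$

*(c) Fix any $\theta_0$ with $r=\|\theta_0-v_1\|\in(0,1/2]$. If $n\ge Cmd\log m$ and*
$$\gamma\sqrt{\log m}\ge C\Big(\min\{1,p^2/r^2\}+p+\sqrt{d/(pn)}\Big),$$
*then some corruption makes $\theta_0$ a fixed point of ILTS.*

**Corollary 5 (tightness).** *Consider the orthonormal instance with $m\ge C$ and $n\ge Cmd\log m$. With probability at least $1-Ce^{-d}$, there are a corruption and a start within distance*
$$Cp\Big(p+\sqrt{d/(pn)}+\gamma\sqrt{\log(1/p)}\Big)^{-1/2}$$
*of $v_1$ from which ILTS does not converge to $v_1$.*

**Discussion.**

- *Sharpness.* The two radii differ by $O(\sqrt{\log(1/p)})$. They differ by only a constant when the first or third term of $\varepsilon$ dominates.
- *Samples.* Although $\tilde O(md)$ samples suffice for local convergence, the full radius $\Delta/\sqrt m$ requires $\Omega(m^3d)$.
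- *Corruptions.* Once $\gamma\ge C/\sqrt{\log m}$, the adversary can stop ILTS arbitrarily close to the target. So the corruption constant in [1, Theorem 7] cannot be made independent of $m$.
- *Gradient steps.* The proof of Theorem 4 also applies to the gradient variant in [1], provided its inner steps do not increase the selected sum of squares.

## 5 Global ILTS and Its Restart Complexity

Components are *$Q$-separated* if their pairwise distances are at least $Q\max_l\|\theta_l^\star\|$. Global-ILTS [1, Algorithm 2] draws its starts from a net in their estimated span. We give it the span $\mathcal U$ exactly.

For $0<Q\le\sqrt2$, let $\sigma=Q/\sqrt2$ and consider the balanced mixture with
$$\theta_l^\star=\bar\theta+\sigma v_l,\qquad\bar\theta=\frac\alpha{\sqrt m}\sum_lv_l.\tag{2}$$
Here $\alpha\ge0$ is chosen so that $\|\theta_l^\star\|=1$. These components are $Q$-separated and span $\mathcal U=\mathrm{span}(v_1,\dots,v_m)$.

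**Theorem 6 (thin basins).** *Consider (2) with $d\ge m\ge C$, $\gamma=0$ and $n\ge m^{16}d$. Let*
$$\mathcal K=\Big\{\bar\theta+w:\ \frac\sigma2<\|w\|\le Cm^2\sigma,\ \ \min_l\mathrm{dist}(w,\mathbb Rv_l)\le\frac{C\|w\|}{\sqrt m}\Big\}.$$
*With probability at least $1-Ce^{-d}$, the following holds for every $\theta_0\in\mathbb R^d\setminus\mathcal K$. All iterates are at distance at least $\sigma/\sqrt m$ from every component, and they eventually stay within $3\sigma/4$ of $\bar\theta$.*

The sample size does not depend on $Q$. The proof shows that iterates travel almost straight toward $\bar\theta$, where the combined attraction of the components traps them. A component can capture only those trajectories that are aimed almost directly at it.

**Corollary 7 (number of starts).** *Let $d\ge m\ge C$, and let $\omega=C\min\{1,Qm^2\}/\sqrt m$.*

*(a) On the event of Theorem 6, a start drawn from any rotation-invariant law on $\mathcal U$ leads to a component with probability at most $\omega^{m-2}$.*

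*(b) Let $\gamma=0$ and $n\ge m^{16}d$. For every list of fewer than $\omega^{-(m-2)}$ points in $\mathcal U$, there is a rotation of (2) within $\mathcal U$ on which, with probability at least $1-Ce^{-d}$, no start in the list leads to any component.*

*(c) Conversely, let $n\ge m^3d\log^2m$ and $\gamma\le1/(m\sqrt{\log m})$. There is a list of $(C\sqrt m/Q)^m$ points in $\mathcal U$ with the following property. For each balanced $Q$-separated mixture in $\mathcal U$ with $\max_l\|\theta_l^\star\|=1$, it recovers all components with probability at least $1-C(d/n)^d$.*

Since $\min\{1,Qm^2\}\le(Qm^2)^{1/6}$, the bound in (b) is at least $(cm/Q)^{(m-2)/6}$. For constant $Q$, parts (b) and (c) agree up to a factor $e^{O(m)}$. The lower bound concerns the first component found, so removing the samples of recovered components does not avoid it.

## 6 Discussion

The local guarantees of [1] can be improved by polynomial factors, up to the limits in Theorem 4. The exponential cost of its global algorithm cannot be removed by a better net, a better subspace estimate or more data.

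Some gaps remain. The radius has a logarithmic gap in the sampling regime, and for small $Q$ the bases of the two restart bounds differ by up to $O(m^2)$. We have not optimized the exponent 16. The bad start in Theorem 4(b) depends on the data, so it limits guarantees that hold uniformly over a ball, such as that of [1]. Finally, Corollary 7 does not cover starts that use information about the data beyond the span.

## References

[1] Y. Shen, S. Sanghavi. Iterative least trimmed squares for mixed linear regression. NeurIPS 2019; arXiv:1902.03653.

[2] P. Rousseeuw. Least median of squares regression. *JASA*, 1984.

[3] P. Rousseeuw, K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 2006.

[4] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NeurIPS 2015.

[5] Y. Shen, S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. ICML 2019.

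[6] A. Suggala, K. Bhatia, P. Ravikumar, P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. COLT 2019.

[7] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

[8] Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[9] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. NeurIPS 2016.

[10] R. Panigrahy et al. Convergence results for neural networks via electrodynamics. arXiv:1702.00458.

[11] S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[12] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[13] P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

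[14] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.

[15] A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## Appendix A: Supporting Lemmas

We use three standard tools.

**(T1)** [16] Let $X_J$ be the matrix with rows $x_i$, $i\in J$. If $|J|=j$, then $\Pr(\|X_J\|>\sqrt j+\sqrt d+u)\le e^{-u^2/2}$. For $d\le j\le n$, a union bound gives $\max_{|J|\le j}\|X_J\|^2\le16j\log(en/j)$ with probability at least $1-(d/n)^d$.

**(T2)** [16] For $n\ge d$ independent points and a class of sets of VC dimension $O(d)$, all empirical frequencies are within $C\sqrt{d/n}$ of their means with probability at least $1-e^{-d}$. The same bound holds in operator norm for the empirical second moment of independent centered Gaussian vectors in $\mathbb R^{d+1}$ with covariances at most $2I$. The usual proofs do not require identical distributions.

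**(T3)** [17] Let $\mathcal A,\mathcal B$ be events in a product space. Suppose each $\xi\in\mathcal B$ has a nonnegative unit vector $\alpha$ with $\sum_{i:\xi_i\ne\xi_i'}\alpha_i\ge u$ for all $\xi'\in\mathcal A$. Then $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-u^2/4}$.

The following lemmas are proved in Appendix D.

**Lemma 8 (barriers).** *Let $k\ge d$. Almost surely, $L$ strictly decreases whenever ILTS moves, and the iterates are eventually constant. They never reach or cross a sphere on which $L>L(\theta_0)$.*

**Lemma 9 (uniform estimates).** *Suppose $\varepsilon\le c$. With probability at least $1-C(d/n)^d$, the following hold for every corruption and every $\theta$ that is not a component.*

*(a) If $s>0$ and $\mu(\theta,s)\le p$, then $|N(\theta,s)/n-\mu(\theta,s)|\le Cp\varepsilon$.*

*(b) If $S$ is selected at $\theta$ and $q=q(\theta)$, then*
$$|\mu(\theta,q)-\tau|\le Cp\varepsilon,\qquad\Big\|\frac1n\sum_{i\in S}e_ix_i-g(\theta,q)\Big\|\le Cp\varepsilon q,\qquad\|X_S\|^2\le Cpn\log(1/p).$$

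**Lemma 10 (comparing losses).** *There are absolute constants $C_1,C_2$ such that the following holds on the event of Lemma 9. If $\theta,\theta'$ are not components, either condition below implies $L(\theta)<L(\theta')$.*

*(a) $\mu(\theta,s)\ge(1+C_1\varepsilon)\mu(\theta',s)$ whenever $\mu(\theta,s)\le0.95p$.*

*(b) The instance is orthonormal, $\|\theta\|\le1$, $\min_lr_l(\theta)\ge\sqrt p$, and $U(\theta)\ge(1+C_2\varepsilon)U(\theta')$, where $U=\frac1m\sum_lr_l^{-1}$.*

**Lemma 11 (population update).** *Consider the clean orthonormal instance with $m\ge C$ and $n\ge m^{16}d$. For $\theta$ not a component, let $s$ solve $\mu(\theta,s)=\tau$. Put $P_l=P(s/r_l)$, $V_l=V(s/r_l)$ and*
$$G_l=P_lI-(P_l-V_l)u_lu_l^\top,\qquad G=\frac1m\sum_lG_l,\qquad T(\theta)=G^{-1}\frac1m\sum_lG_lv_l .$$
*Then $c\tau^3I\preceq G\preceq\tau I$ and $T(\theta)=\theta-G^{-1}g(\theta,s)$. With probability at least $1-Ce^{-d}$, every ILTS update $\theta^+$ of every such $\theta$ satisfies $\|\theta^+-T(\theta)\|\le\tau^2/\sqrt m$.*

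## Appendix B: Proofs in Section 4

### B.1 Proof of Theorem 3

Work on the event of Lemma 9. For a small constant $c_1$, set
$$R=c_1p\Delta/\sqrt\varepsilon,\qquad\chi=(1+c_1/\sqrt\varepsilon)^{-1}.$$
Since $\varepsilon\ge p$, we have $R^2\le c_1^2p\Delta^2$. Also $\chi^2/\varepsilon\ge\frac14\min\{1/\varepsilon,1/c_1^2\}$, which we may take larger than any given constant. If $0<r=r_1(\theta)\le R$, then $r_l\ge0.8\Delta$ for $l\ne1$, so
$$\mu(\theta,s)\le ps/r+s/\Delta\le ps/(\chi r).\tag{3}$$
We prove convergence from radius $R/4$.

**(I) The iterates stay in the ball.** Let $0<r_1(\theta)\le R/4$, $r_1(\theta')=R$ and $\mu(\theta,s)\le0.95p$. For $l\ne1$, concavity gives
$$P(s/r_l(\theta))\ge(1-2R/\Delta)P(s/r_l(\theta')).$$
For the target, (1) gives $P(s/r_1(\theta))\ge1.88s/R$. Hence
$$\mu(\theta,s)-\mu(\theta',s)\ge\frac{1.08ps}R-\frac{2Rs}{\Delta^2}\ge\frac{ps}R\ge\chi\,\mu(\theta',s).$$
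Since $\chi\ge C_1\varepsilon$, Lemmas 10(a) and 8 keep the iterates within $R$ of $\theta_1^\star$.

**(II) The target's attraction dominates.** Let $0<r=r_1(\theta)\le R$. Lemma 9(b), (1) and (3) give $\chi/20\le q/r\le2$. Therefore
$$\frac1n\sum_{i\in S}e_i\langle x_i,u_1\rangle\ge\frac{cpq^3}{r^2}-\frac{2q^3}{\Delta^2}-Cp\varepsilon q\ge\frac{cpq^3}{2r^2}\ge p\varepsilon q.$$
Here we used $r^2\le c_1^2p\Delta^2$ and the fact that $\chi^2/\varepsilon$ is large.

**(III) The loss contracts.** The refit is at least as good as the best move along $u_1$. Since $L(\theta)\le kq^2$,
$$L(\theta)-L(\theta^+)\ge\frac{(np\varepsilon q)^2}{\|X_S\|^2}\ge\frac{c\,\varepsilon^2}{\log(1/p)}L(\theta).$$
Next, $L(\theta)=\int_0^\infty2s(k-N(\theta,s))_+ds$. Lemma 9(a) and (3) therefore give $L(\theta)\ge ck\chi^2r^2\ge ck\varepsilon r^2$. Also $L(\theta)\le4kr^2$. These bounds yield the stated rate.

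The iterates are eventually constant, and the only possible limit is $\theta_1^\star$. That point is fixed, because at least $(1-\gamma)pn\ge k$ residuals vanish there. ∎

### B.2 Proof of Theorem 4(a)

Here $\varepsilon\le p(1+\log m)$. Let $\theta_0=(1-20\sqrt p)v_1$ and $\|\theta'-v_1\|=\sqrt p$. For large $m$,
$$U(\theta_0)\ge\frac{1-p}{\sqrt{2-20\sqrt p}}\ge\frac{(1-p)(1+5\sqrt p)}{\sqrt2},\qquad U(\theta')\le\sqrt p+\frac1{\sqrt2-\sqrt p}\le\frac{1+3\sqrt p}{\sqrt2}.$$
The ratio is at least $1+\sqrt p\ge1+C_2\varepsilon$. Apply Lemmas 10(b) and 8. ∎

### B.3 Proof of Theorem 4(b)

We choose constants $A$ (large), $\zeta\le1/8$ (small), $B\ge A$ (large) and $M$ (large), in this order. Then we take $m$ and $n/(md)$ large in terms of all four. Within this proof, $c$ and $C$ do not depend on these choices.

Put $\beta=\sqrt{Md}$ and $\lambda=\beta/\sqrt k$. Thus $\lambda$, $p$ and $p/r$ are as small as we wish, and $r\le\sqrt p$.

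Call $\theta$ a *well* if $L(\theta')>L(\theta)$ whenever $\|\theta'-\theta\|=Ap$. We first create a well by tilting the law of the data, and then remove the tilt.

**(I) Candidates.** Take a ball of radius $r/4$ whose center is at distance $r$ from $v_1$. By volume, it contains $\nu=\lceil e^{4\beta^2}\rceil$ points $\theta^1,\dots,\theta^\nu$ that are pairwise at least $Bp$ apart. The balls of radius $Ap$ around them lie in
$$\Omega=\{\theta:r/2\le\|\theta-v_1\|\le3r/2\}.$$
By Lemma 8, it suffices to show that some candidate is a well.

Let $s_a$ solve $\mu(\theta^a,s_a)=\tau$. On $\Omega$ we have $(1-p)P(s/2)\le\mu(\theta,s)\le2s$, so $cp\le s_a\le Cp$. In particular $s_a\le r_l$ throughout $\Omega$. Define
$$f_{a,i}(\theta)=\big(1-e_i(\theta)^2/s_a^2\big)_+,\qquad F_a(\theta)=\sum_if_{a,i}(\theta),\qquad W_a=\frac{e^{\lambda F_a(\theta^a)}}{\mathbb Ee^{\lambda F_a(\theta^a)}}.$$
Let $\Pr_a$ be the law with density $W_a$. Under it the samples remain independent, and the density of each changes by a factor in $[e^{-\lambda},e^\lambda]$.

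**(II) Distant slabs overlap little.** Let $\theta,\theta'\in\Omega$ be at least $Hp$ apart, where $H\in\{A,B\}$, and let $s,s'\le Cp$. We claim that
$$\sum_i\Pr\big(|e_i(\theta)|\le s,\ |e_i(\theta')|\le s'\big)\le Ck/H.\tag{4}$$

The vectors $\theta-v_l$, $l\ne1$, have mutual angles between $50^\circ$ and $70^\circ$. So all but at most one make an angle of at least $20^\circ$ with the line spanned by $\theta-\theta'$. For these $l$, the vectors $\theta-v_l$ and $\theta'-v_l$ span a parallelogram of area at least $cHp$. The two residuals then have joint density at most $C/(Hp)$, and each sample contributes at most $Cp/H$.

The exceptional group contributes at most $Ckp$, and group 1 at most $Ckp/r$. This proves (4).

**(III) Tilting creates a peak of $F_a$.** Write $f_i=f_{a,i}(\theta^a)$. The function $e^{\lambda f}-\lambda f$ is increasing for $f\ge0$, so
$$\mathbb E_af_i-\mathbb Ef_i=\frac{\mathrm{Cov}(f_i,e^{\lambda f_i})}{\mathbb Ee^{\lambda f_i}}\ge\lambda e^{-\lambda}\mathrm{Var}f_i.$$
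Outside group 1, $\mathbb Ef_i^2\ge cp$ and $(\mathbb Ef_i)^2\le Cp^2$. Hence the tilt raises the mean of $F_a(\theta^a)$ by at least $c_2\lambda k$, for an absolute constant $c_2\in(0,1)$.

Now let $\|\theta'-\theta^a\|=Ap$. We bound three competing terms by $c_2\lambda k/8$ each.

First, the tilt raises the mean of $F_a(\theta')$ by at most
$$\sum_i\mathbb E\big[f_{a,i}(\theta')(e^{\lambda f_i}-1)\big]\le C\lambda k/A,$$
by (4). This fixes $A$.

Second, the derivative of $\mathbb E(1-r_l^2Z^2/s_a^2)_+$ in $r_l$ is $-2r_lV(s_a/r_l)/s_a^2$. On $\Omega$ this gives
$$\|\nabla\mathbb EF_a\|\le2ns_a(4p/r^2+1)\le Ckp/r^2.$$
The untilted means at $\theta'$ and $\theta^a$ therefore differ by at most $CAkp^2/r^2\le CA\sqrt{kd}=CA\lambda k/\sqrt M$. This is small enough for large $M$.

Third, consider the fluctuation $Y=F_a-\mathbb E_aF_a$. For $\theta,\theta''\in\Omega$, the difference $f_{a,i}(\theta)-f_{a,i}(\theta'')$ vanishes outside two slabs, each with expected count at most $Ck$. Its size is at most $2|\langle x_i,\theta-\theta''\rangle|/s_a$. Under the original law, conditioning on either slab bounds one coordinate of $x_i$ by 1 and leaves the orthogonal coordinates Gaussian. Hence, for $j\ge2$,
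$$\sum_i\mathbb E_a|f_{a,i}(\theta)-f_{a,i}(\theta'')|^j\le j!\,k\,(C\|\theta-\theta''\|/p)^j .$$
By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$|Y(\theta)-Y(\theta'')|\le C(\|\theta-\theta''\|/p)(\sqrt{ku}+u).$$

Chain through nets of mesh $2^{-j}Ap$ in the ball around $\theta^a$. Level $j\ge1$ has at most $e^{Cjd}$ links, and we use $Cju$ in place of $u$ there. For $d\le u\le k$, summing over levels gives
$$\sup_{\|\theta-\theta^a\|\le Ap}|Y(\theta)-Y(\theta^a)|\le CA\sqrt{ku}$$
with probability at least $1-Ce^{-u}$. Take $u=2\zeta\beta^2$, which lies in $[d,k]$. The bound becomes $CA\sqrt{2\zeta}\,\lambda k$, and this fixes $\zeta$.

Thus, with $\Pr_a$-probability at least $1-Ce^{-2\zeta\beta^2}$,
$$F_a(\theta^a)-F_a(\theta')\ge c_2\lambda k/2\quad\text{whenever }\|\theta'-\theta^a\|=Ap.\tag{5}$$

**(IV) The peak is a well.** The concave function $w\mapsto kw-\sum_i(w-e_i(\theta)^2)_+$ has maximum $L(\theta)$, attained at $w=q(\theta)^2$. At $w=s_a^2$ it has supergradient $k-N(\theta,s_a)$. Therefore
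$$0\le L(\theta)-s_a^2(k-F_a(\theta))\le|k-N(\theta,s_a)|\,|q(\theta)^2-s_a^2|.\tag{6}$$

Under $\Pr_a$, the mean of $N(\theta^a,s)$ is within a factor $e^{\pm\lambda}$ of $n\mu(\theta^a,s)$. Chernoff's bound gives $|N(\theta^a,s_a)-k|\le3\lambda k$, except with probability $2e^{-\beta^2/4}$.

Since $s_a\le r_l$, changing $s_a$ by a small fixed fraction changes $\mu$ by a fixed fraction. So Chernoff's bound also gives $|q(\theta^a)^2-s_a^2|\le c_2s_a^2/12$, except with probability $2e^{-ck}$.

On these events, the right side of (6) at $\theta^a$ is at most $c_2\lambda ks_a^2/4$. Combining this with (5), and with the left inequality of (6) at $\theta'$, we get
$$\Pr\nolimits_a(\theta^a\text{ is not a well})\le Ce^{-2\zeta\beta^2}.\tag{7}$$

**(V) Removing the tilt.** Let $W=\nu^{-1}\sum_aW_a$, which has mean 1. The variable $e^{\lambda f_{a,i}(\theta^a)}-1$ lies in $[0,2\lambda]$ and vanishes outside the slab $(\theta^a,s_a)$. Factorizing over samples gives
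$$\mathbb EW_aW_b\le\exp\Big(4\lambda^2\sum_i\Pr(\text{sample $i$ lies in both slabs})\Big).$$
This is at most $e^{4\beta^2}$ for $a=b$. By (4), it is at most $e^{C\beta^2/B}$ otherwise. Hence $\mathbb EW^2\le2e^{C\beta^2/B}$.

Define
$$\mathcal A=\{W\le e^{-\zeta\beta^2}\},\qquad\mathcal B=\{W\ge1/2,\ \max_aF_a(\theta^a)\le2k\}.$$
The Paley–Zygmund and Chernoff inequalities give
$$\Pr(\mathcal B)\ge\tfrac18e^{-C\beta^2/B}-\nu e^{-k/3}\ge\tfrac1{16}e^{-C\beta^2/B}.$$

For a dataset $\xi\in\mathcal B$, put $\pi_a=W_a/(\nu W)$ and $\alpha_i=\sum_a\pi_af_{a,i}(\theta^a)$. Then $\|\alpha\|^2\le\sum_i\alpha_i\le2k$. For every dataset $\xi'$, Jensen's inequality gives
$$\log\frac{W(\xi')}{W(\xi)}\ge-\lambda\sum_{i:\xi_i\ne\xi_i'}\alpha_i .$$
So (T3) applies with $u=(\zeta\beta^2-\log2)/(\sqrt2\beta)\ge\zeta\beta/2$. Choose $B$ so that $C/B\le\zeta^2/32$. Then $\Pr(\mathcal A)\le16e^{-\zeta^2\beta^2/32}$.

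Let $\mathcal E$ be the event that no candidate is a well. By (7), for large $M$,
$$\Pr(\mathcal E)\le\Pr(\mathcal A)+e^{\zeta\beta^2}\mathbb E[W\mathbf 1_{\mathcal E}]\le16e^{-\zeta^2\beta^2/32}+Ce^{-\zeta\beta^2}\le Ce^{-d}.\qquad∎$$

### B.4 Proof of Theorem 4(c)

Let $\kappa=\min\{1,p^2/r^2\}+p+\sqrt{d/(pn)}$, and let $b=\lceil C_3\kappa pn/\sqrt{\log m}\rceil$ for a large constant $C_3$. The hypotheses ensure $2d\le b\le\min\{k/2,\gamma pn\}$.

Let $S_0$ index the $k-b$ smallest clean absolute residuals at $\theta_0$, and let $q_0$ be the largest of these. We will cancel $g_0=\sum_{i\in S_0}e_ix_i$ using $b$ corruptions outside $S_0$. Each probabilistic estimate below fails with probability at most $e^{-d}$.

**(I) Size of $g_0$.** Let $s$ solve $\mu(\theta_0,s)=0.95p$. Then $s\le\min\{2r,Cp\}$. By Chernoff's bound, $q_0\le s$, and the slab $(\theta_0,s)$ contains at most $2pns/r+Cd$ samples of group 1.

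Condition on all clean residuals. In group $l$, the vector $x_i$ equals $e_iz_l/r_l^2$ plus a centered Gaussian with covariance at most $I$, independently across samples. Hence
$$\|g_0\|\le\frac{q_0^2}r\Big(\frac{2pns}r+Cd\Big)+Ckq_0^2+3q_0\sqrt{kd}\le C\kappa pnq_0.$$

**(II) What the adversary can cancel.** Choose $a$ with $\Pr(|Z|>a)=\sqrt p$, so that $a\ge c\sqrt{\log m}$. By (T2), for every unit vector $w$, at least $n\sqrt p/2\ge2k$ samples satisfy $|\langle x_i,w\rangle|>a$. At least $k$ of them lie outside $S_0$. The convex set
$$\Big\{\sum_{i\notin S_0}\alpha_ix_i:\ \|\alpha\|_\infty\le1,\ \|\alpha\|_1\le b-d\Big\}$$
therefore has support function at least $(b-d)a$ in every unit direction. It thus contains the centered ball of that radius. For large $C_3$, this ball contains $-2g_0/q_0$.

Among representations of that vector with minimal $\|\alpha\|_1$, choose one with the fewest coordinates outside $\{0,\pm1\}$. There are at most $d$ such coordinates. Otherwise we could move along a linear dependence among their features, keeping $\|\alpha\|_1$ constant by minimality, until one reaches $\{0,\pm1\}$. So $\alpha$ has at most $b$ nonzero entries.

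**(III) The corruption.** Extend the support of $\alpha$ to a set $J$ of size $b$ disjoint from $S_0$. Change the responses in $J$ so that $e_i(\theta_0)=q_0\alpha_i/2$. Almost surely, ILTS then selects exactly $S_0\cup J$ at $\theta_0$. On this set $\sum_ie_ix_i=0$, so the refit returns $\theta_0$. ∎

### B.5 Proof of Corollary 5

If $\gamma\sqrt{\log m}$ exceeds a large constant times $p+\sqrt{d/(pn)}$, apply Theorem 4(c) with $r=Cp(\gamma\sqrt{\log m})^{-1/2}$. Otherwise use no corruptions, and apply part (a) when $n\ge m^3d$ and part (b) when $n<m^3d$. ∎

## Appendix C: Proofs in Section 5

### C.1 Proof of Theorem 6

Applying $\theta\mapsto(\theta-\bar\theta)/\sigma$ to the components and iterates divides every residual by $\sigma$. It therefore suffices to treat the orthonormal instance. Work on the events of Lemmas 9 and 11, where $\varepsilon\le2/m$. Write $\rho=\|\theta\|$.

**(I) The central trap.** For $\rho\le3/4$, we have $r_l^2=1+\rho^2-2\langle\theta,v_l\rangle\ge1/16$ and $\sum_l|\langle\theta,v_l\rangle|\le\sqrt m$. Hence
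$$U(\theta)=(1+\rho^2)^{-1/2}+O(m^{-1/2}).$$
By Lemmas 10(b) and 8, once an iterate has norm at most $1/2$, all later iterates have norm below $3/4$.

**(II) Distant starts jump into the trap.** For $\rho\ge2$, we have $r_l=\rho+O(1)$, $u_l=\theta/\rho+O(1/\rho)$ and $s\asymp\tau\rho$. Thus $\|G_l-G\|\le C\tau/\rho$, and
$$\|T(\theta)\|=\Big\|\frac1m\sum_lv_l+G^{-1}\frac1m\sum_l(G_l-G)v_l\Big\|\le\frac1{\sqrt m}+\frac C{\tau^2\rho}.$$
If $\rho\ge Cm^2$, the next iterate has norm at most $1/2$.

**(III) Outside the cones, steps are almost radial.** Let $b=K/\sqrt m$, where $K$ is a large constant and $m$ is large in terms of $K$. The constants $c,C$ below do not depend on $K$.

Suppose that $\rho>1/2$ and that the line $\mathbb R\theta$ makes an angle of at least $b$ with every line $\mathbb Rv_l$. Then $D=\min_lr_l$ satisfies
$$D\ge\max\{1,\rho\}\,b/2,\qquad D\ge|\rho-1|.\tag{8}$$
Let $h=\theta-T(\theta)$, and let $\Pi$ be the projection onto $\theta^\perp$. We claim that
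$$\|\Pi h\|\le C\|h\|\Big(\frac1{\sqrt m\,\rho}+\frac{\mathbf 1_{\rho\le2}}{mD^2}\Big),\tag{9}$$
$$\langle h,\theta\rangle>0,\qquad c\tau^2\rho\le\|h\|\le\min\{C\tau^2\rho^3,\ \rho+2\}.\tag{10}$$

*The force.* Every $r_l$ is at most $3\rho$. Call $l$ *ordinary* if $r_l\ge\rho/3$. At most one index is not ordinary, and only when $\rho\le2$. By (1) and (8),
$$cs/\rho\le\tau\le s\big(3/\rho+1/(mD)\big)\le4s/\rho .$$
So $s\asymp\tau\rho$, and ordinary indices have $P_l\asymp\tau$ and $V_l\asymp\tau^3$.

The exceptional index contributes at most $s^3/(mD^2)\le C\tau^3/K^2$ to the norm of $g=g(\theta,s)$. By Bessel's inequality, all but at most 16 indices have $\langle z_l,\theta/\rho\rangle\ge\rho/2$. Consequently
$$c\tau^3\rho\le\langle g,\theta/\rho\rangle\le\|g\|\le C\tau^3\rho.\tag{11}$$
Since $Gh=g$ and $G\preceq\tau I$, we get $\|h\|\ge c\tau^2\rho$.

*The direction.* Rewrite $Gh=g$ as
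$$\tau h=\sum_lw_lz_l,\qquad w_l=\frac1m\Big(V_l+(P_l-V_l)\frac{\langle u_l,h\rangle}{r_l}\Big).$$
By the lower bound on $\|h\|$, ordinary indices have $|w_l|\le C\tau\|h\|/(m\rho)$. Since $\Pi z_l=-\Pi v_l$ and the $v_l$ are orthonormal, they contribute at most $C\tau\|h\|/(\sqrt m\rho)$ to $\tau\|\Pi h\|$. The exceptional index has $D\le1$ and contributes at most
$$|w_l|D\le\frac1m\Big(\frac{s^3}{D^2}+\frac{s\|h\|}D\Big)\le\frac{C\tau\|h\|}{mD^2}.$$
This proves (9).

In particular $\|\Pi h\|\le\eta\|h\|/\rho$, where $\eta=C(m^{-1/2}+K^{-2})$ is as small as we wish. Because $\langle g,h\rangle=h^\top Gh>0$, (11) forces $\langle h,\theta\rangle>0$.

*The length.* We have
$$\frac1m\sum_l\Big(P_l\|h\|^2\sin^2\angle(u_l,h)+V_l\langle u_l,h\rangle^2\Big)=\langle g,h\rangle=\frac1m\sum_lV_lr_l\langle u_l,h\rangle.\tag{12}$$
All but at most two indices have $\|\Pi v_l\|^2\ge1/2$. For these, $\sin\angle(u_l,\theta)\ge1/(5\rho)$, and hence $\sin\angle(u_l,h)\ge c/\rho$. Now (11) and (12) give $c\tau\|h\|^2/\rho^2\le C\tau^3\rho\|h\|$, so $\|h\|\le C\tau^2\rho^3$. This also gives $\|h\|\le\rho+2$ when $\rho\le2$.

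For $\rho>2$, every $u_l$ is within angle $\arcsin(1/\rho)$ of $\theta$. Thus $\langle u_l,h\rangle\ge(1-\rho^{-2})\|h\|>0$. By (12), some $l$ has $\langle u_l,h\rangle\le r_l\le\rho+1$. Hence $\|h\|\le\rho^2/(\rho-1)\le\rho+2$, which proves (10).

The error in Lemma 11 is at most $\tau^2/\sqrt m\le C\|h\|/(\sqrt m\rho)$. So (9) and (10) also hold for the actual step $\theta-\theta^+$, with new constants and with $\rho+3$ in place of $\rho+2$. From now on $h$ denotes this step.

**(IV) The total deflection is small.** Consider a step as in (III) with $\rho^+=\|\theta^+\|>1/2$. It turns the line $\mathbb R\theta$ by an angle of at most $(\pi/2)\|\Pi h\|/\rho^+$.

Suppose first that $\langle\theta^+,\theta\rangle\ge0$. Then $\rho^+\le\rho-\|h\|/2$. If $\rho\le2$, we also have $\rho-\rho^+\le C\tau^2\le b$. By (8) and (9), the angle is at most
$$\frac C{\sqrt m}\Big(\frac1{\rho^+}-\frac1\rho\Big)+\frac Cm\int_{\rho^+}^\rho\frac{dx}{(x-1)^2+b^2}.$$

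Suppose instead that $\langle\theta^+,\theta\rangle<0$. Then $\|h\|>\rho$, so (10) gives $\rho>c/\tau>4$. It follows that $\|\Pi h\|\le C/\sqrt m$ and $\rho^+\le3+C/\sqrt m\le4$. The angle is at most $C/\sqrt m$.

The norm decreases in both cases, so the second case occurs at most once. Over any consecutive sequence of such steps, the angles sum to at most
$$\frac C{\sqrt m}+\frac C{mb}=\frac{C+C/K}{\sqrt m}<b,$$
provided $K$ is large.

Now let the line through $\theta_0$ make an angle of at least $2b$ with every $\mathbb Rv_l$. By induction, (III) applies for as long as the norm exceeds $1/2$. During this time the distance to every component is at least $b/2\ge1/\sqrt m$, and the iterates keep moving. By Lemma 8 they must eventually have norm at most $1/2$. Together with (I) and (II), this covers every start outside $\mathcal K$. ∎

### C.2 Proof of Corollary 7

**(a)** Suppose $\theta_0=\bar\theta+w\in\mathcal K$ has norm $R$. Then $\|w\|\le R+\alpha$. Since $\mathrm{dist}(\bar\theta,\mathbb Rv_l)\ge0.9\alpha$ for every $l$, we get $0.9\alpha\le R+0.1(R+\alpha)$. Hence $\alpha\le2R$, $\|w\|\le3R$ and $\sigma\le6R$.

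As $\alpha+\sigma\ge1$, this gives $R\ge1/8$. Thus $\|w\|/R\le C\min\{1,Qm^2\}$. It follows that $\theta_0/R$ is within $\delta=C\min\{1,Qm^2\}/\sqrt m$ of one of the $m$ lines $\bar\theta/R+\mathbb Rv_l$.

The part of the unit sphere of $\mathcal U$ within $\delta$ of a line is covered by $C/\delta$ balls of radius $2\delta$. Each has normalized surface measure at most $(4\delta)^{m-1}$. So $\mathcal K$ occupies a fraction at most $Cm(4\delta)^{m-2}\le\omega^{m-2}$ of every centered sphere in $\mathcal U$.

**(b)** Rotate the instance uniformly within $\mathcal U$. By the preceding bound, the expected number of list points in the rotated copy of $\mathcal K$ is below 1. Fix a rotation for which there are none, and apply Theorem 6.

**(c)** Here $\varepsilon\le3/m$, and the event of Lemma 9 is the same for every target. Theorem 3 gives a radius of at least $cQ/\sqrt m$ around each component. A net of the unit ball of $\mathcal U$ at this scale has at most $(C\sqrt m/Q)^m$ points.

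The correct outputs are exactly those with $L=0$. Indeed, $L$ vanishes at each component, while Lemma 9(b) gives $q>0$ everywhere else. ∎

## Appendix D: Proofs in Appendix A

### D.1 Proof of Lemma 8

Almost surely, any $d$ features are linearly independent. So $\theta\mapsto\sum_{i\in S_t}e_i(\theta)^2$ is strictly convex. It bounds $L$ from above, equals $L$ at $\theta_t$, and is minimized at $\theta_{t+1}$. Hence $L\le L(\theta_t)$ on the whole segment between these points, and $L(\theta_{t+1})<L(\theta_t)$ if they differ. Finally, there are only finitely many possible refits. ∎

### D.2 Proof of Lemma 9

**(I) Ties.** Almost surely, for every non-component $\theta$ and every $s\ge0$, at most $d+1$ clean residuals have absolute value $s$. Indeed, for each choice of signs, $d+1$ equations $e_i(\theta)=\pm s$ almost surely determine $(\theta,s)$. If this $\theta$ is not a component, a further sample satisfies its equation with probability zero.

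**(II) Clean data.** Consider the functions $\mathbf 1_{|e|\le s}$ and $\mathbf 1_{|e|\le s}(e/s)\langle x,w\rangle$, where $e=\langle x,\theta\rangle-y$, $\mu(\theta,s)\le p$ and $\|w\|=1$. Since $V\le P$, the sum of any one of them over the sample has variance at most $pn$.

Put $\Lambda=d\log(n/d)$ and $\Gamma=C_4\sqrt{pn\Lambda\log(1/p)}$, for a large constant $C_4$. Treating $n/d\le p^{-5}$ and $n/d>p^{-5}$ separately shows that $\Gamma\le Cpn\varepsilon<pn$. We show that no such sum deviates from its mean by more than $\Gamma$.

Suppose one does. We may assume its slab contains at most $3pn$ samples. Otherwise, by (I), we can shrink $s$ until the count lies in $(2pn,3pn]$ and use that slab's indicator.

Draw an independent copy of the data. By the Markov and Chebyshev inequalities, with probability at least $1/2$ the copy has at most $4pn$ samples in this slab, and its sum deviates by at most $\Gamma/2$. It therefore suffices to bound the probability that the two sums differ by $\Gamma/2$ for some slab containing at most $7pn$ of the $2n$ samples.

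By (T1), we may assume $\|X_J\|^2\le Cpn\log(1/p)$ for all sets $J$ of at most $7pn$ combined samples. Condition on the pairs of corresponding samples, and swap each pair independently at random. The difference of sums becomes a Rademacher sum.

A slab is an intersection of two halfspaces in $\mathbb R^{d+1}$, so slabs cut out at most $e^{C\Lambda}$ sets $J$. Fix one. The vector $(e_i/s)_{i\in J}$ lies in the $\ell_\infty$ unit ball of a fixed subspace of dimension at most $d+1$. The Rademacher sum is bilinear in this vector and $w$. Its supremum is therefore at most four times its maximum over two $1/2$-nets, of sizes $5^{d+1}$ and $5^d$.

For each pair of net points, and for the indicator function, the squared coefficients sum to at most $Cpn\log(1/p)$. Hoeffding's inequality and a union bound give failure probability at most
$$\exp\Big(C\Lambda-\frac{c\,\Gamma^2}{pn\log(1/p)}\Big)\le e^{-\Lambda}=(d/n)^d.$$

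**(III) Corruptions and selection.** Corruptions change each count by at most $\gamma pn\le\varepsilon pn$, which proves (a). Applying (a) at the two levels with $\mu=\tau\pm C'p\varepsilon$, for large $C'$, proves the first claim of (b).

The sum over $S$ differs from the clean sum over the slab $(\theta,q)$ only through corrupted samples and ties. The difference is $X_J^\top a$, with $\|a\|_\infty\le2q$ and
$$|J|\le j:=\lceil\gamma pn+d+1+p^3n\rceil.$$
Since $j\ge p^3n$, (T1) bounds its norm by $Cqj\sqrt{\log(1/p)}\le Cpn\varepsilon q$. The bound on $\|X_S\|$ is (T1) again. ∎

### D.3 Proof of Lemma 10

**(a)** Define $\ell_\theta(u)=\int_0^\infty2s(u-\mu(\theta,s))_+ds$. Since $L(\theta)=\int_0^\infty2s(k-N(\theta,s))_+ds$, Lemma 9(a) and the monotonicity of $N$ give
$$n\ell_\theta(\tau_-)\le L(\theta)\le n\ell_\theta(\tau_+),\qquad\tau_\pm=\tau\pm Cp\varepsilon.$$
Concavity of $\mu(\theta,\cdot)$ and a change of variables give $\ell_\theta(au)\le a^3\ell_\theta(u)$ for $0<a\le1$.

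Let $\eta=C_1\varepsilon$. Since $\tau_+\le0.95p$, the hypothesis yields, for large $C_1$,
$$\ell_\theta(\tau_+)\le(1+\eta)\,\ell_{\theta'}\Big(\frac{\tau_+}{1+\eta}\Big)\le\frac{(\tau_+/\tau_-)^3}{(1+\eta)^2}\,\ell_{\theta'}(\tau_-)<\ell_{\theta'}(\tau_-).$$

**(b)** If $\mu(\theta,s)\le0.95p$, then $s\le Cp$, and so $(s/r_l(\theta))^2\le Cp$ for all $l$. Hence
$$\mu(\theta,s)\ge(1-Cp)\sqrt{2/\pi}\,sU(\theta),\qquad\mu(\theta',s)\le\sqrt{2/\pi}\,sU(\theta').$$
Since $p\le\varepsilon$, part (a) applies for large $C_2$. ∎

### D.4 Proof of Lemma 11

In group $l$, we have $G_l=\mathbb E[xx^\top\mathbf 1_{|e|\le s}]$ and $V_lI\preceq G_l\preceq P_lI$. By (1), $V_l\ge cP_l^3$. Averaging and using Jensen's inequality gives the bounds on $G$. The second formula for $T$ follows from $G_lz_l=V_lz_l$.

Put $\tilde x_i=(x_i,y_i)$ and $\delta=\log(n/d)\sqrt{d/n}\le16m^{-8}\log m$. Let $E$ be a slab or the whole space, and let $w$ be a unit vector. The sets $E\cap\{\langle\tilde x,w\rangle^2>a\}$ form a class of VC dimension $O(d)$.

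Apply (T2) and integrate over $0\le a\le H=8\log(n/d)$. This shows that the empirical mean of $\mathbf 1_E\min\{\langle\tilde x,w\rangle^2,H\}$ is uniformly within $C\delta$ of its expectation.

The excess $(\langle\tilde x,w\rangle^2-H)_+$ has expectation at most $C\delta$. So does its empirical mean, by the whole-space case and the second moment bound in (T2). Thus, uniformly over slabs, $\frac1n\sum_i\mathbf 1_E(\tilde x_i)\tilde x_i\tilde x_i^\top$ is within $C\delta$ of its expectation in operator norm.

By (T2), every selected set $S$ lies between the two slabs with $\mu(\theta,s_\pm)=\tau\pm C\delta$. Their expected second moment matrices differ by $O(\delta)$. This is because $s_+\le2r_l$, so $\tilde x$ has bounded conditional second moments given any residual of size at most $s_+$. Sandwiching in the positive semidefinite order now gives
$$\Big\|\frac1n\sum_{i\in S}x_ix_i^\top-G\Big\|\le C\delta,\qquad\Big\|\frac1n\sum_{i\in S}y_ix_i-\frac1m\sum_lG_lv_l\Big\|\le C\delta.$$
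Finally, $\|T(\theta)\|\le C\tau^{-2}$ and $\delta\ll\tau^3$. For large $m$, it follows that
$$\|\theta^+-T(\theta)\|\le C\delta\tau^{-3}(1+\|T(\theta)\|)\le Cm^{-3}\log m\le\tau^2/\sqrt m.\qquad∎$$
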